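\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\Dimfs}{\mathrm{Dim}_{\mathrm{FS}}}

\title{A Direct Proof of the Divergence Formula\\ for Randomness and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\alpha$ and $\beta$ be computable, positive probability measures on a
finite alphabet with at least two letters, and let $R$ be Martin-L\"of random
with respect to $\alpha$. Lutz proved that the constructive $\beta$-dimension
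and strong $\beta$-dimension of $R$ obey the \emph{divergence formula}
\[
 \dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)},
\]
where $\CH$ is Shannon entropy and $\D$ is Kullback-Leibler divergence. We
derive this formula in half a page from the gale definitions of the dimensions.
Both bounds come from one explicit gale, whose behavior on $R$ is decided by
the sign of one derivative. The proof uses no Kolmogorov complexity, no letter
frequencies, and no previously known dimension. We also give short proofs, for
positive measures that need not be computable, of Lutz's compression
characterization of the finite-state $\beta$-dimensions and of his finite-state
divergence formula for $\alpha$-normal sequences.
\end{abstract}

\section{Introduction}

The constructive dimension and strong dimension of a sequence $S$ over a finite
alphabet $\Sigma$ measure how unfavorable the payoffs can be made while an
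effective gambler still wins by betting on $S$ \cite{LutzDISS,AHLM}. Following
Billingsley \cite{Bill}, Lutz and Mayordomo \cite{LM} allowed the payoffs to be
set by a probability measure $\beta$. For computable, positive $\beta$ on
$\Sigma$, they proved that the resulting dimensions satisfy
\begin{equation}\label{eq:K}
 \dim^\beta(S)=\liminf_{w\to S}\frac{\K(w)}{\I_\beta(w)},\qquad
 \Dim^\beta(S)=\limsup_{w\to S}\frac{\K(w)}{\I_\beta(w)},
\end{equation}
where $\K$ is Kolmogorov complexity and $\I_\beta(w)=\log(1/\beta(w))$. Lutz
\cite{LutzShort,LutzFull} then evaluated these dimensions on sequences that are
random for a second measure. His \emph{divergence formula} states that
\begin{equation}\label{eq:main}
 \dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}
\end{equation}
for all computable, positive $\alpha$ and $\beta$ and every $\alpha$-random $R$.

The proof in \cite{LutzFull} combines three earlier theorems: the
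characterizations \eqref{eq:K}, the convergence of letter frequencies in random
sequences, and the case of \eqref{eq:main} in which $\beta$ is uniform
\cite{LutzDISS,AHLM}. The shortest variant known to us follows the standard
argument for uniform $\beta$ recalled by Hoyrup \cite[Section~1]{Hoyrup}. The
Levin-Schnorr theorem and a coding upper bound give
$\K(w)=\I_\alpha(w)+o(|w|)$ along $R$. The strong law of large numbers for
random sequences gives the growth rates of $\I_\alpha$ and $\I_\beta$. Finally,
\eqref{eq:K} converts these rates to dimensions.

In this paper we prove \eqref{eq:main} without invoking any of these results.
We work with the gale
\begin{equation}\label{eq:g}
 g(w)=\frac{\alpha(w)}{\beta(w)^s}
\end{equation}
and use only that constructive $\alpha$-supermartingales are bounded on $R$.
Applied to a normalized small power of $g$, this fact shows that $g$ tends to
$\infty$ or to $0$ along $R$, according as $s$ is above or below the right-hand
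side of \eqref{eq:main}. Applied to $d/g$, it shows that a competing gale $d$
does no better than a constant multiple of $g$. These two steps are the entire
proof.

The closest earlier arguments are the gale proofs for uniform $\beta$ on two
letters by Lutz \cite[Theorem~7.7]{LutzDISS} and by Athreya, Hitchcock, Lutz,
and Mayordomo \cite[Section~6 of the arXiv version]{AHLM}, both of which also
treat varying biases. The likelihood-ratio gale, and the conversion of a
competing gale into a martingale, are taken from those proofs. They determine
the growth of the gale from a separately proven limit theorem, about
frequencies in \cite{LutzDISS} and about self-information in \cite{AHLM}. We
remove that stage by letting $g$ supply its own test of randomness. The test is
an instance of the classical exponential martingale, associated with Wald
\cite{Wald} and Chernoff \cite{Chernoff}, and the use of explicit martingales
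to prove limit laws goes back to Ville \cite{Ville}.

Lutz also proved two finite-state theorems. The first says that, for positive
$\beta$ and every sequence $S$,
\begin{equation}\label{eq:comp}
 \dimfs^\beta(S)=\inf_C\liminf_{w\to S}\frac{|C(w)|}{\I_\beta(w)},\qquad
 \Dimfs^\beta(S)=\inf_C\limsup_{w\to S}\frac{|C(w)|}{\I_\beta(w)},
\end{equation}
where $C$ ranges over information-lossless finite-state compressors. The second
says that
\begin{equation}\label{eq:fs}
 \dimfs^\beta(R)=\Dimfs^\beta(R)
 =\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}
\end{equation}
for all positive $\alpha$ and $\beta$ and every $\alpha$-normal $R$. He derived
\eqref{eq:comp} from the uniform case \cite{DLLM,AHLM}, and \eqref{eq:fs} from
\eqref{eq:comp} and the block entropy characterization of \cite{BHV}. We obtain
each of them directly from one lemma about blocks. The technique in this part
is not new. The counting step is the generalized Kraft inequality of Ziv and
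Lempel \cite{ZL}, and the blockwise treatment is close to that of Shen
\cite{Shen} and of Kozachinskiy and Shen \cite{KS} for the uniform measure.

Section~2 gives the definitions, and section~3 proves \eqref{eq:main}.
Sections~4 and~5 prove \eqref{eq:comp} and \eqref{eq:fs}. A reader interested
only in \eqref{eq:main} needs just sections 2.1, 2.2, and~3.

\section{Preliminaries}

\subsection{Measures and information}

Fix a finite alphabet $\Sigma$ with $k\ge2$ letters. The empty string is
$\lambda$, and $\log$ is the base-$2$ logarithm. A limit as $w\to S$ is taken
over longer and longer prefixes $w$ of $S\in\Sigma^\infty$.

A probability measure on a finite set is \emph{positive} if all its values are
positive, and \emph{rational} or \emph{computable} if all its values are
rational or computable numbers. A probability measure $\beta$ on $\Sigma$
extends to strings by $\beta(w)=\prod_{i<|w|}\beta(w[i])$, and this determines
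a product measure on $\Sigma^\infty$, also written $\beta$. For positive
$\alpha$ and $\beta$, put
\[
 \I_\beta(w)=\log\frac1{\beta(w)},\qquad
 \CH(\alpha)=\sum_{a\in\Sigma}\alpha(a)\log\frac1{\alpha(a)},\qquad
 \D(\alpha\|\beta)=\sum_{a\in\Sigma}\alpha(a)\log\frac{\alpha(a)}{\beta(a)}.
\]
Then $\CH(\alpha)>0$ and
\begin{equation}\label{eq:cross}
 \CH(\alpha)+\D(\alpha\|\beta)=\sum_{a\in\Sigma}\alpha(a)\log\frac1{\beta(a)}>0.
\end{equation}

\subsection{Gales, constructive dimensions, and randomness}

For $s\ge0$, an \emph{$s$-$\beta$-gale} is a function $d:\Sigma^*\to[0,\infty)$
such that
\[
 d(w)=\sum_{a\in\Sigma}d(wa)\beta(a)^s\qquad\text{for all }w.
\]
It \emph{succeeds} on $S$ if $\limsup_{w\to S}d(w)=\infty$, and it
\emph{succeeds strongly} if $\lim_{w\to S}d(w)=\infty$. A function is
\emph{constructive} if it is lower semicomputable. The dimension
$\dim^\beta(S)$ is the infimum of the real $s\ge0$ for which some constructive
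$s$-$\beta$-gale succeeds on $S$. The strong dimension $\Dim^\beta(S)$ is
defined likewise with strong success \cite{LM,LutzFull}. Thus
$\dim^\beta(S)\le\Dim^\beta(S)$.

An \emph{$\alpha$-supermartingale} is a function $m:\Sigma^*\to[0,\infty)$ with
$m(w)\ge\sum_a\alpha(a)m(wa)$ for all $w$. It is an \emph{$\alpha$-martingale}
if equality always holds. A sequence $R$ is \emph{$\alpha$-random} \cite{ML} if
$R\notin\bigcap_jU_j$ whenever $U_0,U_1,\ldots$ are uniformly effectively open
sets with $\alpha(U_j)\le2^{-j}$. We need only the easy direction of the
martingale characterization of randomness, whose proof we recall.

\begin{observation}[Ville \cite{Ville}, Schnorr \cite{Schnorr}]\label{ob:bounded}
Every constructive $\alpha$-supermartingale $m$ is bounded on the prefixes of
each $\alpha$-random sequence $R$.
\end{observation}

\begin{proof}
Scale $m$ by a positive rational so that $m(\lambda)\le1$. Let $U_j$ be the set
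of sequences having a prefix $w$ with $m(w)>2^j$. These sets are uniformly
effectively open. Iterating the supermartingale inequality gives
$\sum_{w\in A}\alpha(w)m(w)\le1$ for every finite prefix-free set $A$, hence
for every prefix-free set $A$. Taking for $A$ the prefix-minimal strings with
$m(w)>2^j$ gives $\alpha(U_j)\le2^{-j}$. So $R$ lies outside some $U_j$.
\end{proof}

\subsection{Finite-state machines and normality}

We use the models of \cite{LutzFull}. Both kinds of machine are deterministic
finite automata over $\Sigma$, with a state set $Q$ and an initial state. We
describe them together by attaching a rational \emph{weight} in $[0,1]$ to each
transition.

A \emph{gambler} $G$ has a rational probability measure $B(q)$ on $\Sigma$ for
each state $q$. The transition from $q$ on the letter $a$ has weight $B(q)(a)$.

A \emph{compressor} $C$ prints a binary string, possibly empty, on each
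transition. A transition that prints $j$ bits has weight $2^{-j}$. The total
output on input $w$ is $C(w)$. All compressors here are
\emph{information-lossless}, meaning that $C(w)$ and the final state together
determine $w$.

For a machine $M$ of either kind, let $p_M(w)$ be the product of the weights on
the path that reads $w$ from the initial state, and let
$L_M(w)=\log(1/p_M(w))\in[0,\infty]$. In particular, $L_C(w)=|C(w)|$.

Let $\beta$ be positive. The $s$-$\beta$-gale of a gambler $G$ is
$p_G(w)/\beta(w)^s$. Using these gales in place of constructive gales defines
$\dimfs^\beta(S)$ and $\Dimfs^\beta(S)$. The logarithm of this gale is
$s\I_\beta(w)-L_G(w)$, and $\I_\beta(w)\to\infty$ as $w\to S$. Hence the gale
succeeds if $s>\liminf_{w\to S}L_G(w)/\I_\beta(w)$, and it fails if the
opposite strict inequality holds. The same is true of strong success with
$\limsup$. The definitions therefore read
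\begin{equation}\label{eq:fsdef}
 \dimfs^\beta(S)=\inf_G\liminf_{w\to S}\frac{L_G(w)}{\I_\beta(w)},\qquad
 \Dimfs^\beta(S)=\inf_G\limsup_{w\to S}\frac{L_G(w)}{\I_\beta(w)}.
\end{equation}

As in \cite{LutzFull}, a sequence $R$ is \emph{$\alpha$-normal} if, for every
$l\ge1$, when $R$ is cut into consecutive blocks of length $l$, each
$u\in\Sigma^l$ has limiting frequency $\alpha(u)$ among the blocks.

\section{The divergence formula for random sequences}

We prove the upper and lower bounds together.

\begin{theorem}[constructive divergence formula \cite{LutzShort,LutzFull}]
\label{th:main}
Let $\alpha$ and $\beta$ be computable, positive probability measures on
$\Sigma$, and let $R\in\Sigma^\infty$ be $\alpha$-random. Then
\[
 \dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
\end{theorem}

\begin{proof}
Call the right-hand side $\theta$, and fix a positive rational $s\ne\theta$. Put
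\[
 g(w)=\frac{\alpha(w)}{\beta(w)^s},\qquad
 Z(t)=\sum_{a\in\Sigma}\alpha(a)g(a)^t.
\]
Since $g(wa)\beta(a)^s=g(w)\alpha(a)$, the function $g$ is a computable
$s$-$\beta$-gale. We have $Z(0)=1$ and, by \eqref{eq:cross},
\[
 Z'(0)=\sum_{a\in\Sigma}\alpha(a)\ln g(a)
      =(s-\theta)\bigl(\CH(\alpha)+\D(\alpha\|\beta)\bigr)\ln2.
\]
So we can fix a small nonzero rational $t$, with the sign of $\theta-s$, such
that $Z(t)<1$. Since $g(wa)=g(w)g(a)$, the function $g(w)^t/Z(t)^{|w|}$ is a
computable $\alpha$-martingale. It is bounded along $R$ by
Observation~\ref{ob:bounded}, so
\begin{equation}\label{eq:key}
 \lim_{w\to R}g(w)^t=0.
\end{equation}

If $s>\theta$, then $t<0$, and \eqref{eq:key} says that $g$ succeeds strongly
on $R$. Hence $\Dim^\beta(R)\le s$.

If $s<\theta$, then $t>0$, and \eqref{eq:key} says that $g(w)\to0$ along $R$.
Let $d$ be a constructive $r$-$\beta$-gale for any real $r\in[0,s]$. Then $d/g$
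is constructive, because $g$ is positive and computable, and
\[
 \sum_{a\in\Sigma}\alpha(a)\frac{d(wa)}{g(wa)}
 =\frac1{g(w)}\sum_{a\in\Sigma}d(wa)\beta(a)^s\le\frac{d(w)}{g(w)},
\]
because $\beta(a)^s\le\beta(a)^r$. By Observation~\ref{ob:bounded}, $d/g$ is
bounded along $R$, so $d(w)\to0$ along $R$. Hence $\dim^\beta(R)\ge s$.

Letting $s$ approach $\theta$ from each side gives
$\theta\le\dim^\beta(R)\le\Dim^\beta(R)\le\theta$.
\end{proof}

\section{Finite-state gambling and compression}

This section compares gamblers and compressors with probability measures on
blocks. Let $\pi$ be a positive probability measure on $\Sigma^l$. If
$w=u_1\cdots u_nv$, where $|u_i|=l$ and $|v|<l$, write
\[
 \I_\pi(w)=\sum_{i=1}^n\log\frac1{\pi(u_i)}.
\]
For $l=1$ this agrees with the notation of section 2.1.

\begin{lemma}[block lemma]\label{le:block}
Let $M$ be a gambler or a compressor, and let $\epsilon>0$. For every
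sufficiently large $l$ there is a positive, rational probability measure $\pi$
on $\Sigma^l$ such that
\[
 \I_\pi(w)\le L_M(w)+\epsilon|w|\qquad\text{for all }w\in\Sigma^*.
\]
\end{lemma}

\begin{proof}
Delete the unreachable states of $M$. Let $p_q(u)$ be the product of the
weights on the path that reads $u\in\Sigma^l$ from the state $q$, and put
\[
 F(u)=k^{-l}+\sum_{q\in Q}p_q(u),\qquad
 N=\sum_{u\in\Sigma^l}F(u),\qquad \pi(u)=\frac{F(u)}N.
\]
Then $\pi$ is positive and rational, and $N\ge1$. All weights are at most $1$,
so for $w=u_1\cdots u_nv$ as above,
$p_M(w)\le\prod_iF(u_i)=N^n\prod_i\pi(u_i)$. Thus
$\I_\pi(w)\le L_M(w)+|w|(\log N)/l$, and it suffices to show that $N=O(l)$.

For a gambler, $\sum_up_q(u)=1$ for each $q$, so $N=1+|Q|$. For a compressor,
let $b$ bound the number of bits printed on a transition. A block $u$ is
determined by its starting state $q$, its ending state, and its output, as one
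sees by prepending an input that leads to $q$ and applying losslessness. So for
each pair of states and each $j\in\{0,\ldots,bl\}$, at most $2^j$ blocks lead
from the first state to the second while printing $j$ bits. Each such path has
weight $2^{-j}$. Hence $N\le1+|Q|^2(bl+1)$.
\end{proof}

\begin{theorem}[compression characterization \cite{LutzShort,LutzFull}]
\label{th:comp}
Let $\beta$ be a positive probability measure on $\Sigma$. Then both identities
in \eqref{eq:comp} hold for every $S\in\Sigma^\infty$.
\end{theorem}

\begin{proof}
Given a machine $M$ of either kind and $\epsilon>0$, choose $l\ge1/\epsilon$
and $\pi$ as in Lemma~\ref{le:block}. We implement $\pi$ by a machine of each
kind. In both machines the state is the part $v\in\Sigma^{<l}$ of the current
block that has been read so far.

The gambler $G$ bets $B(v)(a)=\pi(va)/\pi(v)$, where $\pi(v)$ is the total
probability of the blocks that begin with $v$. The bets on a complete block $u$
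multiply to $\pi(u)$, and those on a final incomplete block multiply to at
least $\min_u\pi(u)$. So $L_G(w)\le\I_\pi(w)+O(1)$.

The compressor $C$ prints only on completing a block $u$, when it prints the
codeword of $u$ in a prefix code with lengths
$\lceil\log(1/\pi(u))\rceil\ge1$. This is Shannon's code \cite{Shannon}, which
exists because these lengths satisfy Kraft's inequality. The output determines
the complete blocks, and the state is the rest of the input, so $C$ is
lossless. Also $L_C(w)\le\I_\pi(w)+|w|/l$.

Let $c=\min_a\log(1/\beta(a))>0$, so that $\I_\beta(w)\ge c|w|$. For both
$M'=G$ and $M'=C$ we obtain
\[
 \frac{L_{M'}(w)}{\I_\beta(w)}\le\frac{L_M(w)}{\I_\beta(w)}
 +\frac{2\epsilon}{c}+o(1)\qquad\text{as }w\to S.
\]
Since $M$ and $\epsilon$ were arbitrary, neither infimum in \eqref{eq:fsdef}
changes when gamblers are replaced by compressors.
\end{proof}

\section{The divergence formula for normal sequences}

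The last theorem needs only the gambler case of Lemma~\ref{le:block}. It does
not depend on compression.

\begin{theorem}[finite-state divergence formula \cite{LutzShort,LutzFull}]
\label{th:fs}
Let $\alpha$ and $\beta$ be positive probability measures on $\Sigma$, and let
$R\in\Sigma^\infty$ be $\alpha$-normal. Then
\[
 \dimfs^\beta(R)=\Dimfs^\beta(R)
 =\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
\end{theorem}

\begin{proof}
Call the right-hand side $\theta$. For every positive probability measure $\pi$
on $\Sigma^l$, normality and the nonnegativity of divergence give
\begin{equation}\label{eq:rate}
 \lim_{w\to R}\frac{\I_\pi(w)}{|w|}
 =\frac1l\sum_{u\in\Sigma^l}\alpha(u)\log\frac1{\pi(u)}
 \ge\frac1l\sum_{u\in\Sigma^l}\alpha(u)\log\frac1{\alpha(u)}=\CH(\alpha).
\end{equation}
The case $l=1$, $\pi=\beta$ shows that
$\I_\beta(w)/|w|\to\CH(\alpha)+\D(\alpha\|\beta)$ along $R$.

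By Lemma~\ref{le:block} and \eqref{eq:rate}, every gambler $G$ satisfies
$\liminf_{w\to R}L_G(w)/|w|\ge\CH(\alpha)-\epsilon$ for every $\epsilon>0$. So
\eqref{eq:fsdef} gives $\dimfs^\beta(R)\ge\theta$.

For a positive, rational probability measure $\gamma$ on $\Sigma$, the
one-state gambler $G$ that always bets $\gamma$ has $L_G=\I_\gamma$. So
\eqref{eq:fsdef} and \eqref{eq:rate} give
\[
 \dimfs^\beta(R)\le\Dimfs^\beta(R)
 \le\frac{\CH(\alpha)+\D(\alpha\|\gamma)}{\CH(\alpha)+\D(\alpha\|\beta)}.
\]
The right-hand side tends to $\theta$ as $\gamma\to\alpha$.
\end{proof}

\end{document}
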